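# Recursive Counting and Finiteness Tests in a Description Logic with Fixpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Description logics with fixpoints allow a class to be defined by recursion. Many properties of recursive structures, however, depend on a *number* defined by recursion, such as a size, a height or a worst-case cost. We present the logic $\mu\mathcal{ALCQI}^{\Sigma}$, whose terms take values in $\mathbb N\cup\{\infty\}$. Terms are built from minimum, maximum, addition, sums over role fillers, polynomial number restrictions, inverse roles, and nested least and greatest fixpoints. A term without free variables can be compared with a constant. The constant may be $\infty$, provided that the term uses inverse roles only inside further comparisons. We prove that satisfiability and logical implication are EXPTIME-complete, with all numbers written in binary. This extends the theorem of De Giacomo and Lenzerini on $\mu\mathcal{ALCQ}$, and its later versions with inverse roles, binary numbers and polynomial inequalities, to a logic that is not contained in monadic second-order logic.

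## 1. Introduction

A knowledge base about lists, assemblies or processes usually needs both recursion and counting. Recursion says what such an object is made of, and counting says how many parts it has. De Giacomo and Lenzerini (1997) combined the two in the description logic $\mu\mathcal{ALCQ}$. Their main result (Theorem 9 of that paper) is that reasoning in this logic is EXPTIME-complete, when numbers are written in unary.

The same bound was later obtained with inverse roles (Calvanese, De Giacomo, & Lenzerini, 1999), with binary numbers (Kupferman, Sattler, & Vardi, 2002), and with both (Bonatti, Lutz, Murano, & Vardi, 2008). Hausmann and Schröder (2019) obtained it for monotone polynomial inequalities between numbers of successors and constants, without inverse roles.

In all these logics a count is turned into a truth value at once, and only the truth value takes part in the recursion. All of them are contained in monadic second-order logic (MSO). None can say that every waiting period of a process is finite although there is no common bound on their lengths.

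In this paper the numbers themselves take part in the recursion. In the logic $\mu\mathcal{ALCQI}^{\Sigma}$, fixpoints range over functions from individuals to $\mathbb N\cup\{\infty\}$, and *tests* compare the value of a term with a constant. Tests may be nested and negated, subject to two restrictions:

- the tested term has no free variables;
- a term compared with $\infty$ uses inverse roles only inside further tests.

We prove that **concept satisfiability, TBox satisfiability and logical implication in $\mu\mathcal{ALCQI}^{\Sigma}$ are EXPTIME-complete, with numbers in binary** (Theorem 11). Interpretations may be infinite. The logic contains $\mu\mathcal{ALCQ}$ with inverse roles and the polynomial modalities of Hausmann and Schröder, and it expresses the property of waiting periods above. It also expresses, positively and negatively, the parameter-free fixpoint approximants below $\omega^2$ of $\mu\mathcal{ALCQ}$ concepts.

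Finiteness tests are the main difficulty. A satisfiable concept need not have a regular tree model, so the usual reduction to parity tree automata does not apply. We use a game in which one player builds a model while her opponent decides how long certain counts must go on. Two pumping arguments, one for each player, show that the game is correct.

Section 2 recalls the background and Section 3 gives examples. Section 4 defines the logic and proves its basic properties. Section 5 contains the decision procedure. Section 6 discusses related work and the limits of the result.

## 2. Preliminaries

### 2.1 Description Logics with Fixpoints

An interpretation $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$. It interprets atomic concepts $A$ as sets and role names $P$ as binary relations. A *role* $R$ is a role name or the inverse $P^-$ of one. If $(s,s')\in R^{\mathcal I}$, then $s'$ is an *$R$-neighbour* of $s$.

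Concepts of $\mu\mathcal{ALCQI}$ are built from atomic concepts and variables by the Boolean operations, $\exists R.C$, $\forall R.C$, $(\ge d\,R.C)$, $(\le d\,R.C)$, and the fixpoints $\mu X.C$ and $\nu X.C$ with $X$ positive in $C$. The logic $\mu\mathcal{ALCQ}$ is the fragment without inverse roles.

The *approximants* $\nu^\alpha X.C$ start from the whole domain at $\alpha=0$, apply $C$ at successor ordinals, and take intersections at limits. The approximants $\mu^\alpha X.C$ are dual.

### 2.2 Games

In a graph whose vertices carry finitely many priorities, an infinite path is *even* or *odd* according to the highest priority that it sees infinitely often. In all our games a player who cannot move loses.

We use two facts about parity games on arbitrary graphs (Emerson & Jutla, 1991; Zielonka, 1998). They are determined, and each player has one positional strategy that wins from all of that player's winning vertices. Moreover, a modal mu-calculus formula holds at a state exactly when the verifier wins its evaluation game. We also use the following standard result.

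**Theorem 1** *Consider a game on a finite graph with $v$ vertices, whose winning condition is a Boolean formula of size $r$ over languages of nondeterministic Büchi automata with at most $m$ states each. One player has a finite-memory winning strategy, and the winner can be computed in time $2^{\mathrm{poly}(r,m,\log v)}$.*

**Proof** Turn each automaton into a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities (Piterman, 2007). Take the product with the graph, and add a latest appearance record for the $O(rm)$ priorities (Gurevich & Harrington, 1982). This gives an equivalent parity game with $v\cdot2^{\mathrm{poly}(r,m)}$ vertices and $O(rm)$ priorities. Solve it by the recursive algorithm (Zielonka, 1998). □

## 3. Numerical Definitions as Equations

The number of components of a product, counted with repetition, obeys an equation: it is one plus the sum of the same quantity over the direct parts. We write the least solution as

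$$size=\mu X.\;1+\Sigma\, part.X .$$

The inclusion $kit\sqsubseteq(size<10^6)$ then bounds the number of components at all depths together.

Ordinary concepts fit into this setting if we read false as $0$ and true as $\infty$. Then $\sqcap$ and $\sqcup$ become minimum and maximum, while $\forall R$ and $\exists R$ become the infimum and the supremum over the $R$-neighbours. On a stream with a functional role $succ$, the term

$$wait=\nu X.\;busy\sqcap(1+\exists succ.X)$$

is the length of the busy period that starts at the current node. The term

$$worst=\mu Y.\;wait\sqcup\exists succ.Y$$

is the supremum of these lengths from the current node on. Hence the concept

$$(worst\ge\infty)\ \sqcap\ \nu Z.\big((wait<\infty)\sqcap\forall succ.Z\big)\tag{1}$$

says that all busy periods are finite and that their lengths are unbounded.

This concept shows the conflict that a decision procedure has to resolve. One part asks for ever larger values of $wait$, and the other asks that each of them be finite. With alternating fixpoints and branching roles, each value is itself the outcome of an infinite game.

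## 4. The Description Logic $\mu\mathcal{ALCQI}^{\Sigma}$

Let $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, with $0\cdot\infty=0$. All infinite cardinalities count as $\infty$. *Terms* have the syntax

$$
\begin{aligned}
t::={}&c\mid A\mid(t\ge c)\mid(t<c)\mid X\mid t_1\sqcap t_2\mid t_1\sqcup t_2\mid t_1+t_2\mid\mu X.t\mid\nu X.t\mid{}\\
&\Sigma R.t\mid\langle Q\ge d\rangle(R_1.t_1,\dots,R_l.t_l)\mid[Q<d](R_1.t_1,\dots,R_l.t_l).
\end{aligned}
$$

Here $c\in\mathbb N_\infty$, $d\in\mathbb N$, and $Q(x_1,\dots,x_l)$ is a polynomial with coefficients in $\mathbb N$, written as a sum of monomials. Numbers are written in binary. The terms $(t\ge c)$ and $(t<c)$ are *tests*. *In a test, $t$ must be closed. If $c=\infty$, then every inverse role in $t$ must lie inside a test that is a subterm of $t$.*

Constants, atomic concepts and tests are called *terminal*. The three forms in the second line are called *modal*.

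Given an interpretation and a valuation of the variables, a term denotes a function $\Delta^{\mathcal I}\to\mathbb N_\infty$. Its value at $s$ is as follows.

- A constant denotes itself. An atomic concept or a test has value $\infty$ if it holds at $s$, and $0$ otherwise.
- The operations $\sqcap,\sqcup,+$ are minimum, maximum and addition. The value of $\Sigma R.t$ is the sum of the values of $t$ at the $R$-neighbours of $s$.
- For finite $k\ge1$, the value of $\langle Q\ge d\rangle(\dots)$ is at least $k$ iff $Q(e_1,\dots,e_l)\ge d$, where $e_j$ counts the $R_j$-neighbours at which $t_j\ge k$.
- For finite $k\ge1$, the value of $[Q<d](\dots)$ is at least $k$ iff $Q(e_1,\dots,e_l)<d$, where $e_j$ counts the $R_j$-neighbours at which $t_j<k$.
- The terms $\mu X.t$ and $\nu X.t$ denote the least and greatest fixpoints in the pointwise order. These exist because tests are closed and all other constructs are monotone.

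We write $\exists R.t$ for $\langle x\ge1\rangle(R.t)$ and $\forall R.t$ for $[x<1](R.t)$.

A *concept* is a closed term, and its instances are the individuals at which it is nonzero. A TBox is a finite set of inclusions between concepts, read as inclusions between their sets of instances. Satisfiability and logical implication are defined as usual.

### 4.1 Expressive Power

**Theorem 2**

1. *Every $\mu\mathcal{ALCQI}$ concept translates in polynomial time into an equivalent concept of $\mu\mathcal{ALCQI}^{\Sigma}$.*
2. *Extend $\mu\mathcal{ALCQI}$ by closed concepts $\mu^\alpha X.C$ and $\nu^\alpha X.C$, where $\alpha=\omega\cdot m+j$ with $m$ in unary and $j$ in binary. If $m>0$, require that inverse roles occur in $C$ only inside closed subconcepts. Reasoning in this extension reduces in polynomial time to reasoning with $\mu\mathcal{ALCQI}^{\Sigma}$ TBoxes.*
3. *The concept (1) is not definable in MSO, even on infinite words.*

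**Proof** For item 1, treat the free variables as atomic concepts and push negations inward. Translate $\top$, $\bot$, $\neg A$ as $\infty$, $0$, $(A<1)$. Translate $(\ge d\,R.C)$ as $\langle x\ge d\rangle(R.C)$, and $(\le d\,R.C)$ as $[x<d+1](R.\neg C)$. Call the result $\hat C$.

For finite $k\ge1$, the map $f\mapsto\{f\ge k\}$ commutes with these constructs and with arbitrary suprema and infima, hence with fixpoints. So $\{\hat C\ge k\}$ is the extension of $C$ when each variable $X$ is interpreted as $\{X\ge k\}$.

For item 2, name closed subconcepts by fresh atomic concepts defined in the TBox, and translate from the inside out. By duality it suffices to treat $\nu^\alpha X.C$. Suppose that $D$ has value $\infty$ on $\nu^\beta X.C$ and $0$ elsewhere, and put

$$t=\nu X.\;D\sqcap(1+\hat C).$$

Then $\{t\ge1\}=\nu^\beta X.C$, and $\{t\ge k+1\}=\nu^\beta X.C\cap C(\{t\ge k\})$ for $k\ge1$. Thus $(t\ge k+1)$ defines $\nu^{\beta+k}X.C$, and $(t\ge\infty)$ defines $\nu^{\beta+\omega}X.C$. Starting with $D=\infty$, we reach $\alpha$ in $m+1$ steps, each adding one copy of $\hat C$.

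For item 3, the set of infinite words that satisfy (1) is nonempty and contains no ultimately periodic word. No MSO-definable set has these two properties (Büchi, 1962). □

### 4.2 Values and Strategies

All three reasoning tasks reduce to the following problem or its complement. Given concepts $t_0$ and $t_1$, is there an interpretation in which $t_0$ is nonzero somewhere and $t_1$ is nonzero everywhere? Indeed, an inclusion $t\sqsubseteq t'$ contributes the conjunct $(t<1)\sqcup t'$ to $t_1$. We fix $t_0,t_1$ and call such an interpretation a *model*.

Let $T$ be the set of occurrences of subterms in $t_0$ and $t_1$, and let $n=|T|$. We assume that no variable is bound twice. Let $N\ge2$ be the least such number that exceeds all finite numbers in the input.

A *position* is a pair $p=(s,t)\in\Delta^{\mathcal I}\times T$. Its value $\mathrm{val}(p)$ is the value of $t$ at $s$ when each free variable denotes the fixpoint that binds it. A terminal position has no *successors*; in particular, the body of a test is not a successor of the test. The successor of a variable is its binder, at the same individual. The successors of any other position are its arguments, taken at the appropriate neighbours if the term is modal and at $s$ otherwise.

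Positions of the form $+$ or $\Sigma$ are *sums*. A sum is *proper* if at least two of its successors have positive value.

The remaining nonterminal positions are *choices*. Each choice has an upward closed family of *sufficient* sets of successors:

- for $\sqcup$, the nonempty sets;
- for $\sqcap$, variables and fixpoints, the set of all successors;
- for $\langle Q\ge d\rangle$, the sets whose numbers of members, argument by argument, satisfy $Q\ge d$;
- for $[Q<d]$, the sets whose numbers of omitted successors satisfy $Q<d$.

A choice has value at least $k$ iff its successors of value at least $k$ form a sufficient set. A set is *blocking* if it meets every sufficient set, that is, if its complement is not sufficient.

Give $\nu$-terms even priorities and $\mu$-terms odd priorities, all positive, with outer fixpoints above inner ones. Other terms have priority $0$. The *threshold game* is played by Max and Min on pairs $(p,k)$ with $1\le k<\infty$.

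- At a terminal position, Max wins iff $\mathrm{val}(p)\ge k$.
- At a choice, Max offers a sufficient set, Min picks a member $q$, and play moves to $(q,k)$.
- At a sum, Max writes $k=\sum_q k_q$ over the successors, Min picks $q$ with $k_q\ge1$, and play moves to $(q,k_q)$.

Max wins an infinite play iff it is even.

**Lemma 3** *Max wins from $(p,k)$ iff $\mathrm{val}(p)\ge k$.*

**Proof** Represent a function $f$ by the set $\{(s,k):1\le k\le f(s),\ k<\infty\}$. The moves above define, for each construct, a monotone operator on arbitrary sets of pairs $(s,k)$. On sets that represent functions, this operator agrees with the construct. Such sets are closed under unions and intersections, so the fixpoints agree as well.

Each operator has the form "some offer has all its members in the arguments". If the offers are added as auxiliary states, a term therefore becomes a modal mu-calculus formula. The threshold game is its evaluation game. □

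We now consider graphs whose vertices are positions, possibly with an extra index, and whose edges lead from positions to successors. A vertex is *served* if it is a choice whose out-neighbours form a sufficient set, or a sum with exactly one out-neighbour. In a *Max-graph* every nonterminal vertex is served. In a *Min-graph* the out-neighbours of each choice form a blocking set, and each sum has edges to all its successors.

**Lemma 4**

1. *Let $V$ be a set of vertices of such a graph, and let $1\le k<\infty$. Call a vertex of $V$ deficient if its value is below $k$. Suppose that each deficient vertex is served and has its out-neighbours in $V$, and that every infinite path of deficient vertices is even. Then no vertex is deficient.*
2. *Let $G$ be a Min-graph whose infinite paths are all odd, and let $g$ map its vertices to $\mathbb N$. Suppose that $\mathrm{val}\le g$ at terminal positions, that $g$ does not increase along edges, and that $g(p)\ge\sum_q g(q)$ at each sum $p$, where $q$ ranges over the successors. Then $\mathrm{val}\le g$ on $G$.*

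**Proof** For item 1, start at a deficient vertex with threshold $k$. Max follows the graph, and at a sum puts the whole threshold on the out-neighbour. If a vertex of value at least $k$ is reached, Max switches to a winning strategy. Every resulting play is won by Max, contrary to Lemma 3.

For item 2, start at $(p,g(p)+1)$. Min can stay in $G$ and keep the threshold above $g$. At a choice this is possible because the out-neighbours are blocking. At a sum, some $k_q$ exceeds $g(q)$. Every resulting play is won by Min. □

Conversely, every interpretation contains suitable graphs. Each of them handles many thresholds at once, which is why binary numbers will cost nothing extra.

**Lemma 5** *Every interpretation has the following graphs.*

1. *A Min-graph $\sigma$ on the positions of finite value. Values do not increase along its edges, and they strictly decrease along edges leaving proper sums. Its infinite paths are odd.*
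2. *A Max-graph $\pi$ on the positions of positive value, whose infinite paths are even.*
3. *For each finite $r\ge1$, a Max-graph $\tau^r$ on the positions of positive value. The quantity $\min(\mathrm{val},r)$ does not decrease along edges leaving choices, and each sum points to a successor that maximizes it. Infinite paths that avoid proper sums are even.*

**Proof** Fix positional winning strategies for both players of the threshold game.

For item 1, join a choice $p$ to all answers that Min gives to offers at $(p,\mathrm{val}(p)+1)$. These form a blocking set and have value at most $\mathrm{val}(p)$. The claims about edges leaving sums hold by arithmetic. On an infinite path the value is eventually some constant $v$. From there on the path, with threshold $v+1$, is a play consistent with Min's strategy, in which Max puts the whole threshold on the next position at each sum. So it is odd.

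For item 2, use Max's strategy at threshold $1$.

For item 3, at a choice $p$ use Max's offer at $(p,\min(\mathrm{val}(p),r))$. At a sum choose any maximizing successor. On a path that avoids proper sums, $\min(\mathrm{val},r)$ does not decrease, so it is eventually some constant $k$. At a sum that is not proper, Max's only winning move puts the whole threshold on the one positive successor. Thus a suffix of the path is a play consistent with Max's strategy at threshold $k$, and is even. □

### 4.3 Tree Models

A *tree interpretation* is a rooted tree in which each node $z$ with parent $y$ is *entered by* one role $R$. This means that $(y,z)\in R^{\mathcal I}$, and no other pairs are related, apart from the inverses of these. Branching may be infinite. A node is *plain* if it is entered by a role name. The root is not plain.

**Lemma 6** *If there is a model, then there is a tree model in which $t_0$ is nonzero at the root.*

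**Proof** Let $s_0$ be an instance of $t_0$. Take as nodes the walks $s_0R_1s_1\cdots R_js_j$ over the input's roles and their inverses in which $(R_{i+1},s_{i+1})$ is never $(R_i^-,s_{i-1})$. A node satisfies the atomic concepts of its last element. For each $R$, the last-element map is a bijection from the $R$-neighbours of a node to those of its image. Composition with this map therefore commutes with all constructs, and with suprema and infima. By induction on terms, and transfinite induction for fixpoints, it preserves values. □

Paths in a tree may move in both directions. We check their parity with the annotations of Vardi (1998). Let $G$ be a graph with priorities and with boundedly many vertices at each node, whose edges stay at a node or join adjacent nodes. A triple $(v,j,v')$ stands for a walk from $v$ to $v'$ whose edges have highest priority $j$, where an edge has the priority of its source.

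A *summary* of $G$ gives each node $y$ a set $\eta_y$ of triples on the vertices at $y$. This set contains the triples of the edges inside $y$ and is closed under concatenation. It also contains the triple of every detour formed by an edge to a child $z$, at most one triple of $\eta_z$, and an edge back. The summary is *even* if it meets two conditions.

- *Loop condition:* $j$ is even in every triple $(v,j,v)$.
- *Branch condition:* on each infinite branch, every infinite walk that uses at most one triple at each node, followed by an edge to the next node, is even.

*Odd* summaries are defined in the same way.

**Lemma 7** *All infinite paths of $G$ are even (odd) iff $G$ has an even (odd) summary.*

**Proof** The least summary lists at $y$ the triples of the nonempty walks from $y$ to $y$ inside the subtree of $y$. It witnesses the implication from left to right.

For the converse, take an infinite path. Suppose that it visits some node infinitely often, and let $y$ be such a node of least depth. The path eventually stays in the subtree of $y$, so its highest recurring priority occurs in a triple $(v,j,v)\in\eta_y$. Otherwise the path determines a branch, formed by the nodes whose subtrees it eventually never leaves. Between its final entry into such a subtree and its last visit to the top node, the path is empty or is described by one triple. So the branch condition applies. □

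## 5. Reasoning with Numerical Fixpoints

Let $U\subseteq T$ consist of the occurrences whose nearest enclosing test has the constant $\infty$. Both $U$ and its complement are closed under successors, and modal terms in $U$ use only role names.

In a tree, a step along a role name goes up only from a node that is not plain, and goes down only to a plain node. Hence:

(∗) *A walk along role names never goes up after it has gone down.*

### 5.1 Annotated Trees

An *annotation* of a tree interpretation has five components.

**Declared values.** There is a function $h$ from positions to $\{0,\dots,N\}$, and there are sets $W_y\subseteq L_y\subseteq U$ at each node $y$. The intention is that $h=\min(\mathrm{val},N)$, that $W_y$ holds the infinite terms, and that $L_y$ holds the large ones.

A position is *live* if $h>0$. It is *declared finite* if $h<N$ or its term is in $U\setminus W_y$. In an annotated tree, a sum is called proper if it has at least two live successors.

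The *declared value* of a constant or an atomic concept is its value. The declared value of a test is $\infty$ or $0$, obtained by consulting $h$ at the body of the test if its constant is finite, and $W_y$ otherwise.

**Three graphs.** There is a graph $\sigma$ on the positions declared finite, and there are graphs $\pi,\tau$ on the live positions. A path is *descending* if it never moves to a parent.

**Chains.** Each node has a chain of sets

$$\emptyset=D_0(y)\subsetneq\dots\subsetneq D_{m_y}(y)=U\setminus W_y,$$

determined by $\sigma$ as follows. At the root, its members are $\emptyset$ and $U\setminus W_y$. Let $z$ be a child of $y$. The *image* of $D_i(y)$ is the set of terms at $z$ reached from $\{y\}\times D_i(y)$ by descending $\sigma$-paths. The chain at $z$ consists of these images and $U\setminus W_z$, without repetitions.

Let $f_z(i)$ be the index of the image of $D_i(y)$. Then $f_z(i)\le i$. For $t\in U\setminus W_y$, the *rank* of $(y,t)$ is the least $i$ with $t\in D_i(y)$. Ranks do not increase along descending $\sigma$-paths. A position has low rank when a term declared finite far above depends on it.

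**An indexed graph.** The graph $\rho$ has the vertices $(y,t,i)$ with $t\in U$, $(y,t)$ live, and $0\le i\le m_y$. An edge from $(y,t,i)$ leads to a successor of $(y,t)$, either at $y$ with index $i$ or at a child $z$ with index $f_z(i)$.

**Summaries.** There are summaries of $\sigma,\pi,\tau^-,\rho^-$. The superscript means that edges leaving proper sums are deleted.

The *label* of a node records its entering role, its atomic concepts from the input, and all the above data at the node. This includes which sums are proper, the map $f_z$, and the edges between the node and its parent. The set $\Lambda$ of possible labels has exponential size.

A child $z$, or its label, *feeds* $\Sigma R.t$ if $z$ is entered by $R$ and $(z,t)$ is live. A *supplier* for a vertex $(y,\Sigma R.t,i)$ is a label that occurs on at least $N$ children of $y$, feeds $\Sigma R.t$, and feeds no term of $D_i(y)$.

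The *local conditions* at a node $y$ require that the data have the form just described, and that the following hold at $y$.

**(C1)** The term $t_1$ is live, and so is $t_0$ if $y$ is the root. At a terminal position, $h$ is the declared value truncated at $N$. At a sum, $h$ is the sum of $h$ over the successors, truncated at $N$. Terms in $L_y$ have $h=N$. A terminal term of $U$ is in $W_y$ iff its declared value is $\infty$.

**(C2)** The graph $\sigma$ is a Min-graph, and $h$ does not increase along its edges. Each of its sums has finitely many live successors. No $\sigma$-cycle inside $y$ contains a proper sum.

**(C3)** The graphs $\pi$ and $\tau$ are Max-graphs, and $h$ does not decrease along $\tau$-edges leaving choices.

**(C4)** A vertex $(y,t,i)$ of $\rho$ has no outgoing edges if $t$ is terminal, or if $t$ is modal and $y$ is not plain. Every other vertex is either served, or is a $\Sigma$-vertex that has a supplier and no outgoing edges.

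**(C5)** For each $t\in W_y$:

- If $t$ is not modal, the $\rho$-out-neighbours of $(y,t,m_y)$ have their terms in $W_y$.
- If $t=\Sigma R.t'$, then $t'\in W_z$ for some $R$-neighbour $z$, or $(y,t)$ has infinitely many live successors.
- If $t=\langle Q\ge d\rangle(\dots)$, then $Q(e_1,\dots,e_l)\ge d$. Here $e_j=\infty$ if infinitely many $R_j$-neighbours $z$ have the $j$-th argument in $L_z$. Otherwise $e_j$ counts those that have it in $W_z$.
- If $t=[Q<d](\dots)$, then $Q(e_1,\dots,e_l)<d$, where $e_j$ counts the $R_j$-neighbours $z$ that do not have the $j$-th argument in $W_z$.

**(C6)** The summary of $\sigma$ meets the odd loop condition. The other three meet the even loop condition.

The *branch conditions* of the annotation are the corresponding branch conditions of the four summaries.

Fix the labels of $y$ and its parent. A multiset of labels for the children is *legal* if it makes the local conditions at $y$ true.

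**Lemma 8** *Adding finitely many copies of a label that already occurs at least $N$ times preserves legality. Moreover, there is a number $s$, polynomial in the input size, with the following property. Every legal multiset can be replaced by a legal one that uses at most $s$ of its labels, each with a multiplicity in $\{1,\dots,N,\omega\}$.*

**Proof** Truncating the arguments of $Q$ at $N$ does not affect whether $Q\ge d$. Inspection of (C1)–(C6) then shows that legality depends on three things:

- conditions on each child label separately;
- the existence of at most $n(n+1)$ suppliers;
- polynomially many sums $\sum_z u_j(\text{label of }z)$ with $u_j:\Lambda\to\{0,\dots,N\}$, say $\ell$ of them. For each sum, only its truncation at $N$ and whether it is infinite matter.

The first claim follows.

For the second we use the exchange argument of Eisenbrand and Shmonin (2006). First truncate all multiplicities at $N$. Suppose that $k$ labels occur and $2^k>(kN+1)^\ell$. Then two different sets of these labels have the same sum of vectors $(u_1,\dots,u_\ell)$. We may take the sets disjoint and the first nonempty. Subtract the least multiplicity in the first set from all its members, and add it to all members of the second. The sums are unchanged and a label disappears.

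Repeat until $O(\ell\log(\ell N))$ labels remain, and truncate again. Give multiplicity $N$ to one original supplier for each vertex that needs one. Finally, for each sum that was infinite, give multiplicity $\omega$ to one contributing label that originally occurred infinitely often. The result has the original truncated sums and the same infinite sums. □

We call multisets of this restricted form *small*. There are exponentially many.

### 5.2 The Satisfiability Game

Eve builds an annotated tree, and Adam explores one branch. Adam also places *tokens* on vertices of $\rho$. A token asks Eve to keep counting at that vertex.

A *source* is a vertex $(z,t,f_z(m_y))$, where $z$ is a plain child of $y$ and $t\in L_z$. Eve starts by choosing a root label, and the root has no tokens. A round at a node $y$ has three steps.

1. Eve chooses a small legal multiset of child labels.
2. Adam picks one of its labels for the next node $z$.
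3. Adam places tokens on any set of $\rho$-vertices at $z$, subject to the following rule. Each token is either *fresh*, in which case it lies on a source, or has one designated *predecessor*. The predecessor is a token at $y$ or $z$ with a $\rho$-edge to it. The predecessor relation has no cycles.

Adam wins at once if a token lies on a terminal term outside $W_z$. Tokens occur only at plain nodes, since any other node has no sources and no $\rho$-edges from its parent. A *configuration* consists of the labels of the current node and its parent, together with the current tokens and their predecessors.

A *lineage* is a sequence of tokens, each the predecessor of the next. Indices do not increase along a lineage. An infinite lineage, or an infinite descending $\sigma$-path on terms of $U$, is *divergent* if it passes infinitely many proper sums. For an infinite play, put

$$
\begin{aligned}
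a&=\text{the least eventual index of a divergent lineage},\\
b&=\text{the least eventual rank of a divergent }\sigma\text{-path},
\end{aligned}
$$

with $\min\emptyset=\infty$. *Eve wins an infinite play iff $a<b$, or $a=b=\infty$ and the branch conditions hold on it.*

Thus Adam may insist forever on a count of index $i$. In that case Eve is excused from her other obligations on infinite plays, provided that nothing of rank at most $i$ diverges.

The game has exponentially many configurations and moves, and legality can be checked in exponential time. Each of the properties "$a\le i$", "$b\le i$" for $i\le n$, and "a branch condition fails" asserts the existence of a path along the play. So each is accepted by a nondeterministic Büchi automaton with polynomially many states. By Theorem 1, the game can be solved in exponential time, and the winner has a finite-memory strategy. For such a strategy, a *state* is a pair of a configuration and a memory content.

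### 5.3 From a Winning Strategy to a Model

**Theorem 9** *If Eve wins the game, then there is a model.*

**Proof** Fix a finite-memory winning strategy for Eve. We build a tree from the root down, so that every branch is a play consistent with it. Each node gets a *weight* $w(y)\in\mathbb N$. The root has weight $1$, and the children of $y$ have pairwise distinct weights greater than $w(y)$.

Adam's tokens are determined as follows. The *credit* of a $\rho$-path that starts at a source at a node $z$ is $w(z)$ minus the number of its edges that leave proper sums. The *demand* $\delta(v)$ of a vertex $v$ is the largest credit of such a path ending in $v$. Adam puts a token on $v$ if this exists and is positive.

To choose the predecessor, he takes a shortest path among those of largest credit. The token is fresh if that path has no edges. Otherwise its predecessor is the previous vertex on the path. A prefix of a path of largest credit again has largest credit, so the predecessor relation is acyclic. Along a lineage, $\delta$ drops by one on leaving a proper sum and is otherwise unchanged. All of this depends only on the branch built so far.

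The children of $y$ are given by Eve's multiset, with one addition. For each token $v$ on a $\Sigma$-vertex without outgoing edges, we add $\delta(v)$ copies of a supplier for $v$. At each child the play continues with Adam picking that child's label.

By Lemma 8 the local conditions hold everywhere. No lineage is divergent, so on each infinite branch $b=\infty$ and the branch conditions hold. By Lemma 7, infinite paths of $\sigma$ are odd, and those of $\pi,\tau^-,\rho^-$ are even.

For now, compute values by treating each test as an atomic concept with its declared value. We shall prove that

$$h=\min(\mathrm{val},N),\qquad W_y=\{t\in U:\mathrm{val}(y,t)=\infty\}.\tag{2}$$

Induction on the nesting of tests then shows that their declared values are their true values. By (C1), the tree is a model.

*Step 1: $h$ is correct.* Apply Lemma 4(2) to $\sigma$ on $\{h<N\}$, with $g=h$. It gives $\mathrm{val}\le h$ there. Lemma 4(1), applied to $\pi$ with $k=1$, shows that live positions have positive value. So the two meanings of "proper" agree.

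We show by induction on $k\le N$ that $h\ge k$ implies $\mathrm{val}\ge k$. Let $k\ge2$, and consider a proper sum with $h\ge k$. Each successor $q$ has value at least $\min(h(q),k-1)$. If some $h(q)\ge k$, that successor and a second live one contribute at least $(k-1)+1$. Otherwise the value is at least $\sum_q h(q)\ge k$.

Hence a deficient position in $V=\{h\ge k\}$ is neither terminal nor a proper sum. Its $\tau$-out-neighbours lie in $V$ by (C1) and (C3). Lemma 4(1) completes the induction.

*Step 2: each token has value at least its demand.* We use induction on $k$ for the set $V$ of tokens with $\delta\ge k$. For $k=1$, tokens are live. Let $k\ge2$. Three kinds of token in $V$ are not deficient:

- a terminal token has value $\infty$, because Adam has not won;
- a $\Sigma$-token without outgoing edges is fed by at least $k$ children;
- a served proper sum has an out-neighbour of demand, and hence value, at least $k-1$, and it has another positive successor.

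By (C4) every other token in $V$ is served, and its out-neighbours have demand at least $k$. Lemma 4(1) applies to $\rho$.

In particular, if $z$ is plain and $t\in L_z$, then

$$\mathrm{val}(z,t)\ge w(z).\tag{3}$$

*Step 3: terms in $W_y$ are infinite.* Fix a finite $k\ge1$. Call $y$ *good* if all terms of $W_y$ have value at least $k$ at $y$. We claim that $y$ is good whenever all its neighbours along role names are good.

For a modal term of $W_y$ this follows from (C5). The only case that needs comment is $e_j=\infty$ in the clause for $\langle Q\ge d\rangle$. There, infinitely many plain children have the argument in $L_z$. Their weights are distinct, so by (3) infinitely many give it a value of at least $k$.

For the remaining terms, let $V=\{(y,t,m_y):t\in W_y\}$. We show by induction on $j\le k$ that all values in $V$ are at least $j$. For $j=1$, these vertices are live. For $j\ge2$, a deficient vertex is neither terminal nor modal, so it is served, and its out-neighbours lie in $V$ by (C5). As in Step 2, it is not a proper sum. Lemma 4(1) proves the claim.

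If some node were not good, the claim would give an infinite walk along role names through nodes that are not good. By (∗) this walk eventually descends through plain nodes, whose weights increase. This contradicts (3). Since $k$ was arbitrary, the step is complete.

*Step 4: terms in $U\setminus W_y$ are finite.* Fix $y$, and consider descending $\sigma$-paths on terms of $U$ that start at $y$. We first observe:

(†) *If such a path reaches a position of rank $r$ at a node $z$, then every token at $z$ of index below $r$ has demand at most $w(y)$.*

Indeed, a token $(z,t,i)$ of larger demand comes from a source at a node $y'$ strictly below $y$. The set $D_i(z)$ then consists of all terms reached at $z$ by descending $\sigma$-paths from $U\setminus W_x$, where $x$ is the parent of $y'$. Our path passes through $x$, so $r\le i$.

Next we bound the number of proper sums on such a path. By (C2) there are at most $n$ at each node. At every node where the path meets a proper sum, record the state, the first term of the path at that node, and the demands of the tokens truncated at $w(y)+1$. There are finitely many possible records. We claim that none occurs twice.

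Suppose that $z$ and a descendant $z'$ have the same record. Repeat the part of the play from $z$ to $z'$ forever. This gives an infinite play consistent with Eve's strategy. The repeated piece of our path is a divergent $\sigma$-path of some constant rank $r$, so $b\le r$.

Take a lineage of this play with eventual index below $r$. By (†), at all late copies of $z$ it enters a token whose demand at $z$ is at most $w(y)$. From one copy to the next it follows a lineage of the tree from $z$ to $z'$. The truncated demands at $z$ and $z'$ agree. So this demand never increases from one copy to the next, and it decreases whenever a proper sum is passed. The lineage is therefore not divergent. Hence $a\ge r\ge b$ and Eve loses, a contradiction.

We also bound the number of live successors of a sum $(z,u)$ on such a path. By (C2), at most $N|\Lambda|$ children from Eve's multiset feed $u$. If the copies added for a token of index $i$ feed $u$, then $u\notin D_i(z)$. By (†) there are at most $w(y)$ of them. Counting the parent as well, we get the bound $N|\Lambda|+n(n+1)w(y)+1$.

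Now let $t\in U\setminus W_y$. By (∗), any $\sigma$-path from $(y,t)$ splits at its upward edges into at most $\mathrm{depth}(y)+1$ descending paths, each starting at $y$ or an ancestor. So, on the part of $\sigma$ reachable from $(y,t)$, the largest number $e(q)$ of proper sums on a path from $q$ is finite. Also, a single number $c\ge2$ bounds the number of live successors of all sums there.

Put $g(q)=Nc^{e(q)}$ for live $q$, and $g(q)=0$ otherwise. Terminal positions declared finite have value below $N$. Edges from positions that are not live lead to positions that are not live. A proper sum has at most $c$ live successors, all with smaller $e$, and any other sum has at most one. So Lemma 4(2) applies, and $\mathrm{val}(y,t)$ is finite. This proves (2). □

### 5.4 From a Model to a Winning Strategy

**Theorem 10** *If there is a model, then Eve wins the game.*

**Proof** Take a tree model as in Lemma 6. Suppose that Adam has a finite-memory winning strategy, with $S$ states. We annotate the model with thresholds that depend on $S$, and then defeat the strategy. For $K\in\mathbb N$ put

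$$
\gamma(K)=N|\Lambda|+nK,\qquad \beta(K)=Sn^2(n+1)(K+2)^n,
$$

$$
H(-1)=N,\qquad H(K)=H(K-1)\,\gamma(K)^{\beta(K)}.
$$

The function $H$ is increasing, and $H(K)>K$.

*Step 1: the annotation.* Define $h$ and $W_y$ by (2). Take $\sigma$, $\pi$ and $\tau=\tau^N$ from Lemma 5, with $\sigma$ restricted to the positions declared finite. This determines the chains.

Let $\kappa(y,i)$ be the largest value at $y$ of a term in $D_i(y)$, or $0$ if that set is empty. Since $\sigma$ does not increase values,

$$\kappa(z,f_z(i))\le\kappa(y,i)\tag{4}$$

for every child $z$ of $y$. If $z$ is plain, let $L_z$ consist of the terms of $U$ whose value at $z$ is at least $H(\kappa(y,m_y))$. At other nodes let $L_z=W_z$.

A vertex $(y,t,i)$ of $\rho$, with $K=\kappa(y,i)$, takes its edges from $\tau^{H(K)}$. There are two exceptions, which get no edges: modal vertices at nodes that are not plain, and $\Sigma$-vertices fed by more than $\gamma(K)$ children.

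By (4), $K$ is eventually constant on each infinite path of $\rho^-$. So the path is even, by Lemma 5(3). Lemma 7 now provides all four summaries, with their loop and branch conditions.

Conditions (C1)–(C3) are immediate. For (C4), at most $nK$ children feed a term of $D_i(y)$, since those terms have value at most $K$. In the second exception, therefore, more than $N|\Lambda|$ children feed $t$ and no term of $D_i(y)$. Some label occurs on at least $N$ of them and is a supplier.

For (C5), let $t\in W_y$.

- If $t$ is not modal, the out-neighbours of $(y,t,m_y)$ lie at $y$ and have value at least $H(\kappa(y,m_y))$. This exceeds every finite value of a term of $U$ at $y$.
- An infinite sum has an infinite summand or infinitely many positive ones.
- For $\langle Q\ge d\rangle$, suppose that only finitely many $R_j$-neighbours have the $j$-th argument in $L_z$. Then its finite values on the $R_j$-neighbours are bounded. So for large $k$, exactly $e_j$ of them give it a value of at least $k$. In the other case $e_j=\infty$. Monotonicity gives $Q(e_1,\dots,e_l)\ge d$.
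- For $[Q<d]$ and large $k$, the number of $R_j$-neighbours that give the argument a value below $k$ agrees with $e_j$ after truncation at $N$.

*Step 2: the play.* Eve keeps track of a node of the model, starting at the root. She plays a small multiset obtained from its children by Lemma 8. When Adam picks a label, she moves to a child with that label.

She is never stuck. If the play is infinite, the branch conditions hold. Also $b=\infty$, because values along $\sigma$ are finite, never increase, and decrease at proper sums. So Eve would win, whatever $a$ is. Adam must therefore win by placing a token on a terminal position of finite value. That value is below $N$.

Follow predecessors back from this token to a fresh one. Along the resulting lineage, $\kappa$ does not increase, by (4). Divide the lineage into maximal *phases* on which $\kappa$ is constant.

*Step 3: a phase with $\kappa=K$ contains at most $\beta(K)$ proper sums.* The lineage has at most $n$ tokens at each node. At every node where the phase meets a proper sum, record the state, the first token of the lineage at that node, and the values of all terms truncated at $K+1$. There are at most $Sn(n+1)(K+2)^n$ records. If the claim fails, some node $z$ and a descendant $z'$ have the same record.

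Repeat the part of the play from $z$ to $z'$ forever. This gives an infinite play consistent with Adam's strategy. It contains a divergent lineage of some constant index $i$ with $\kappa(z,i)=K$, so $a\le i$.

Take a descending $\sigma$-path along this play with eventual rank at most $i$. At all late copies of $z$ it enters a term of $D_i(z)$, whose value at $z$ is at most $K$. From one copy to the next it follows a $\sigma$-path of the model from $z$ to $z'$. The truncated values at $z$ and $z'$ agree. So this value never increases from one copy to the next, and it decreases whenever a proper sum is passed. The path is therefore not divergent. A path that stays inside one node is not divergent either, by (C2). Hence $a\le i<b$ and Eve wins, a contradiction.

*Step 4: the last token is too large.* The fresh token lies on a source. By the definition of $L_z$ and (4), its value is at least $H(K)$, where $K$ belongs to the first phase.

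Consider any phase, with $\kappa=K$, whose first token has value at least $H(K)$. The edges leaving its tokens are edges of $\tau^{H(K)}$. Along them, $\min(\mathrm{val},H(K))$ can decrease only at proper sums. A sum that has an outgoing edge has at most $\gamma(K)$ positive successors, and the edge leads to a maximizing one. So each decrease is by a factor of at most $\gamma(K)$.

By Step 3, all tokens of the phase, and the first token of the next phase, have value at least

$$H(K)/\gamma(K)^{\beta(K)}=H(K-1).$$

The next phase has some $K'<K$, and $H(K-1)\ge H(K')$, so the argument continues there. Thus the last token has value at least $H(-1)=N$. This contradicts Step 2. □

### 5.5 Complexity

**Theorem 11** *Satisfiability of $\mu\mathcal{ALCQI}^{\Sigma}$ concepts, satisfiability of $\mu\mathcal{ALCQI}^{\Sigma}$ TBoxes, and logical implication in such TBoxes are EXPTIME-complete, with all numbers written in binary. The same holds for the extension of $\mu\mathcal{ALCQI}$ by the closed approximants described in Theorem 2(2).*

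**Proof** Each task reduces to the existence or nonexistence of a model, as explained in Section 4.2. By Theorems 9 and 10, a model exists iff Eve wins the game of Section 5.2. That game can be built and solved in exponential time. Theorem 2(2) transfers the bound to approximants. Both logics contain $\mu\mathcal{ALCQ}$, for which all three tasks are EXPTIME-hard (De Giacomo & Lenzerini, 1997). □

## 6. Discussion and Conclusion

The closest EXPTIME results are those of Bonatti et al. (2008), for the mu-calculus with inverse and graded modalities, and of Hausmann and Schröder (2019), for the graded mu-calculus with polynomial inequalities. Theorem 11 contains both and allows their constructs to be mixed. By Theorem 2(3), it covers properties that neither logic expresses at any length. We have not included nominals. They make the logic undecidable in the presence of both inverse roles and counting (Bonatti & Peron, 2004).

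Fixpoints with numerical values are not new. Fischer, Grädel, and Kaiser (2010), for example, study a quantitative mu-calculus and its model checking games. Our problem is satisfiability, where the structure is unknown.

The closest work on unboundedness in modal fixpoint logic is the countdown mu-calculus of Kołodziejski and Klin (2022), which has the approximants $\mu^\alpha$ and $\nu^\alpha$ as constructs. They conjectured that its satisfiability problem is decidable and treated special cases, among them formulas without $\nu^\alpha$. Theorem 11 allows both kinds of approximant below $\omega^2$, with arbitrary ordinary fixpoints and number restrictions in their bodies, provided that the approximants are closed. For example, one can check in exponential time whether a TBox implies $\mu X.C\sqsubseteq\mu^\omega X.C$ for a closed $\mu\mathcal{ALCQ}$ concept $\mu X.C$. A related question, whether a closure ordinal is below $\omega^2$, is decided for a class of formulas by Niwiński, Parys, and Skrzypczak (2025). We make no claim about approximants with free variables.

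Adding an unbounding quantifier to MSO gives an undecidable logic, already on infinite words (Bojańczyk, Parys, & Toruńczyk, 2016). Its weak version with path quantifiers is decidable on binary trees (Bojańczyk, 2014). That logic contains weak MSO and so has no elementary decision procedure.

Several ideas in the proof come from earlier work. The summaries are those of Vardi (1998), and the small multisets follow Eisenbrand and Shmonin (2006). Replacing a numerical bound by an $\omega$-regular condition, and recovering the bound from a finite-memory strategy, is a method from the study of limitedness (Colcombet & Löding, 2008; Bojańczyk, 2015). What we add is the comparison $a<b$ between token indices and ranks. It lets a single game handle infinitely many requirements that values be finite, together with infinitely many requirements that values be large.

We close with two limits of the result. First, tests compare terms only with constants. With tests between two terms, one could compare the numbers of increments and decrements along a chain, and so express the zero tests of a counter machine. Second, we have not treated inverse roles directly under a test against $\infty$. The proof uses this restriction in (∗) and in letting tokens move only downward. We do not know whether the EXPTIME bound holds without it.
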